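# Minimax Analysis and Optimal Linear Features for Domain Adaptation between Log-Concave Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Many domain adaptation methods build a linear feature map from the second moments of the source and target, and then apply a linear classifier. We determine what these moments say about the target classification error when both domains are centered and log-concave and share a linear labeling rule. For nondegenerate classes of bounded-norm classifiers, a convex program in the two population second moments gives the minimax target error up to universal constants. This holds for every such pair of domains once the number of source labels satisfies $n\ge k^{3/2}$, where $k\ge24$ is an effective dimension. The solution of the program is an optimal feature map. Without a norm bound, in dimension $d\ge12$, whitening followed by one Perceptron pass is minimax optimal for $n\ge d^{3/2}$. The exponent $3/2$ cannot be lowered by any learner that knows the source only through its second moment and the labeled sample.

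## 1 Introduction

In unsupervised domain adaptation, a classifier is trained with labels from a *source* domain and used on a *target* domain for which only unlabeled data are available. The central questions are which features of the two distributions govern the target error, and how a learner should use them.

Several popular algorithms answer with second moments. Marginalized denoising auto-encoders [Chen et al., 2012] compute their linear maps from the pooled second moment. CORAL [Sun et al., 2016] transforms the source to have the target covariance. Jiang et al. [2017] argued that a linear classifier transfers when the two second moments are close in Frobenius norm. Their algorithm, FLAMM, trades this distance against reconstruction error. However, their bound concerns a smooth surrogate loss and contains terms that need not vanish when the moments agree. It leaves open whether second moments determine the classification error, which function of them matters, and which feature map is best.

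Other theory answers parts of these questions. Divergence bounds [Ben-David et al., 2010] and moment-based bounds [Zellinger et al., 2021] contain an additive term that more labels do not remove. Klivans et al. [2024] use moment tests to certify transfer. The transfer exponents and moduli of Hanneke and Kpotufe [2019; 2024] convert a source error into a worst-case target error, and the source error of a halfspace under a log-concave law is of order $d/n$ [Balcan and Long, 2013].

Rates that are sharp for each pair of domains are known for smooth models. Ge et al. [2024] treat regular likelihoods at large sample sizes, with $n\gtrsim d^4$ in their logistic example. Closest to our work is linear regression. There Lei et al. [2021] derived a convex program for the best linear estimator, and Liu et al. [2025] proved optimality among all estimators; see also Pathak et al. [2024]. These arguments do not cover halfspace labels, which have no finite Fisher information.

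In this paper, we answer the three questions for the 0–1 loss and centered log-concave domains. We assume no symmetry, no bound on the density ratio, and no commutation of the two moments.

- Theorem 1 shows that, for $n\ge k^{3/2}$ and a nondegenerate class, classification behaves like regression with noise variance $k/n$. This gives the minimax error and an optimal feature map.
- Theorem 2 gives a closed-form rate for unconstrained classifiers when $n\ge d^{3/2}$. It improves the bound from moduli of transfer by a factor of up to $\sqrt d$.
- Theorem 3 shows that $d^{3/2}$ is a real threshold when the source is known only through its second moment and the sample.

The main tool is a Cramér–Rao type inequality for sign observations (Lemma 3). It makes the lower bounds of Theorems 1 and 2 hold for each individual pair of domains.

## 2 Theoretic Analysis and Algorithms

### 2.1 Notations and Background

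The domains are $\langle\mathcal D_S,f_S\rangle$ and $\langle\mathcal D_T,f_T\rangle$ on $\mathbb R^d$, with labels in $\{\pm1\}$. The learner receives $n$ independent labeled source points. We write $h_w(x)=\operatorname{sgn}(w\cdot x)$ and $\epsilon_T(h)=\Pr_{\mathcal D_T}(h\ne f_T)$, and define $\epsilon_S$ likewise. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $|w|_A^2=w^\top Aw$. The letters $c,C$ denote positive universal constants that may change from line to line.

Let $M_S,M_T$ be the population second moments. Abbreviate $|w|_S=|w|_{M_S}$ and $|w|_T=|w|_{M_T}$. Let $r_1\ge\dots\ge r_d$ be the eigenvalues of $R=M_S^{-1/2}M_TM_S^{-1/2}$, and put
$$\kappa=\frac{r_1}{r_d},\qquad \bar\kappa=\frac{\operatorname{tr}R}{d\,r_d},\qquad\text{so that}\quad \max\{1,\kappa/d\}\le\bar\kappa\le\kappa .$$
*Whitening* replaces $x$ by $M_S^{-1/2}x$ and $w$ by $M_S^{1/2}w$. The second moments then become $I$ and $R$.

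For a set $W$ of nonzero vectors, the minimax risk is
$$\mathcal R_n(W)=\inf_{\hat h}\ \sup_{w\in W}\ \mathbb E\,\epsilon_T(\hat h),\qquad f_S=f_T=h_w .$$
Here the learner knows $\mathcal D_S$ and $\mathcal D_T$, may randomize, and may output any classifier. Lower bounds on $\mathcal R_n$ therefore cover nonlinear and deep feature learning with unlimited unlabeled data.

We use one standard fact [Lovász and Vempala, 2007, Section 5]. An orthogonal projection of an isotropic log-concave law is isotropic and log-concave. In dimension at most four, its density satisfies
$$c\,\mathbf 1\{|x|\le c\}\le f(x)\le Ce^{-c|x|}. \tag{1}$$
The exponential decay follows by log-concavity from boundedness and the lower bound.

Let $\angle_T$ denote the angle in the inner product $M_T$. For a centered log-concave target, integrating (1) over planar wedges gives
$$c\,\angle_T(w,w')\le\Pr_{\mathcal D_T}(h_w\ne h_{w'})\le C\,\frac{|w-w'|_T}{|w|_T}. \tag{2}$$

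### 2.2 Minimax Analysis for Linear Classifiers

**Assumption.** $\mathcal D_S$ and $\mathcal D_T$ are log-concave with mean zero, and $M_S,M_T$ are positive definite.

We first consider classifiers of bounded norm whose scores do not degenerate on the target:
$$W_{B,s}=\{w\ne0:\ |w|\le B|w|_S,\ \ |w|_T\ge s|w|_S\}.$$
We call this class *nondegenerate* if there are $w_1,w_2$ with
$$|w_i|_S=1,\qquad |w_i|\le B/2,\qquad 2s\le|w_i|_T\le4s,\qquad w_1^\top M_Tw_2=0 .$$
This says that the class contains, with some slack, two classifiers whose target scores are uncorrelated and have scale comparable to $s$.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M_S$. Define the effective dimension $k=\max\{j\le d: B\sqrt{\mu_j}\ge j/n\}$ and the convex program
$$\Phi^2=\min_{P\in\mathbb R^{d\times d}}\ B^2\big\|M_T^{1/2}(I-P)\big\|^2+\frac{k}{n^2}\operatorname{tr}\big(M_S^{-1}P^\top M_TP\big). \tag{3}$$
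For the features $P^\top x$, the first term is a reconstruction error on the target. The second compares their target second moment with $M_S$.

**Theorem 1.** *Suppose $24\le k\le n$.*

*(a) If $f_S=f_T=h_{w^*}$ with $w^*\in W_{B,s}$, then Algorithm 2 satisfies*
$$\mathbb E\,\epsilon_T\le C\Big(1+\frac{k^{3/2}}n\Big)\frac\Phi s .$$
*For a Gaussian source the term $k^{3/2}/n$ can be omitted.*

*(b) If $W_{B,s}$ is nondegenerate, then $\mathcal R_n(W_{B,s})\ge c\min\{1,\Phi/s\}$.*

For a nondegenerate class and $n\ge k^{3/2}$, all log-concave pairs with the same second moments thus have the same minimax risk, up to universal constants. The dimension $d$ may be far larger than $n$. The definition of $k$ also gives
$$k^{3/2}/n\le B\sqrt{k\mu_k}\le B\sqrt{\operatorname{tr}M_S}.$$
So if $\mathbb E_S|x|^2\le\alpha^2$, the two bounds match within $C(1+B\alpha)$ throughout the range $24\le k\le n$.

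Without constraints the rate has a closed form, and the upper bound tolerates arbitrary label errors.

**Theorem 2.** *Suppose $d\ge12$.*

*(a) Let $f_S,f_T$ and $w^*\neq0$ be arbitrary, and put $\lambda_1=\epsilon_S(h_{w^*})$ and $\lambda_2=\epsilon_T(h_{w^*})$. Algorithm 1, run on whitened data, satisfies*
$$\mathbb E\,\epsilon_T\le\lambda_2+C\Big[\frac dn\sqrt{\bar\kappa}+\Big(\frac{d^2}{n^2}+\lambda_1\log^2\frac e{\lambda_1}\Big)\sqrt\kappa\Big].$$

*(b) $\mathcal R_n(\mathbb R^d\setminus\{0\})\ge c\min\{1,\frac dn\sqrt{\bar\kappa}\}$.*

Since $\kappa\le d\bar\kappa$, the bounds match when $\lambda_1=\lambda_2=0$ and $n\ge d^{3/2}$. Algorithm 1 uses only $M_S$ and the sample. For such learners, the term $d^2/n^2$ is necessary up to an arbitrarily small power of $d$.

**Theorem 3.** *For each $\eta\in(0,1)$ there are $c_\eta>0$ and $d_\eta$ with the following property. Fix $d\ge d_\eta$, $n$, $M_S$ and $\mathcal D_T$. Consider any learner that depends only on these and on the labeled sample. There are a centered log-concave source with second moment $M_S$ and labels $f_S=f_T=h_{w^*}$ for which*
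$$\mathbb E\,\epsilon_T\ge c_\eta\min\Big\{1,\ d^{-\eta}\frac{d^2}{n^2}\sqrt\kappa\Big\}.$$

### 2.3 Algorithms

Let $g(u;x,y)=\frac12(y-h_u(x))x$ be the Perceptron update. The first algorithm adds a decreasing step size and a weak pull toward the unit sphere. Annealed Perceptron rules were studied by Barkai et al. [1995]. Below, $\gamma$ is a sufficiently small universal constant and $A$ is a sufficiently large one.

**Algorithm 1** (whitened data in dimension $d$).

1. Start from any unit vector $w_0$.
2. For $t=0,\dots,n-1$, let $u_t=w_t/|w_t|$ and $\eta_t=A/(t+A^2d)$. Set
$$w_{t+1}=w_t+\eta_t\big[g(u_t;x_{t+1},y_{t+1})+\gamma(u_t-w_t)\big].$$
3. Output $w_n$.

The normalization of the zero vector is taken to be any fixed unit vector.

Let $f$ be the whitened source density. For a unit vector $u$, define
$$\chi(u)=\tfrac12\mathbb E[x\,h_u(x)],\qquad J_u=\int_{u^\perp}zz^\top f(z)\,dz+(u\cdot\chi(u))\,uu^\top .$$
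The integral is the second moment of the source along the decision boundary. It requires the unlabeled source distribution and no labels.

**Algorithm 2.**

1. Whiten the sample. Let $\Pi$ project onto the top $k$ eigenvectors of $M_S$.
2. Run Algorithm 1 in dimension $k$ on the first $\lfloor n/2\rfloor$ pairs $(\Pi x_i,y_i)$. Let $u$ be the normalized output.
3. Let $\bar g$ be the average of $g(u;x_i,y_i)$ over the remaining points. Put $\tilde w=u+J_u^{-1}\bar g$.
4. Solve (3) for $P$. In the original coordinates, apply the weight vector $M_S^{-1/2}\tilde w$ to the features $P^\top x$.

Step 3 is a one-step correction in the sense of Le Cam. Program (3) has the form of the regression program of Lei et al. [2021] and Liu et al. [2025], with noise variance $k/n$. What we prove is that it governs noiseless classification.

### 2.4 Analysis of the Algorithms

All proofs use whitened coordinates. In Lemmas 1, 2 and 4, $x$ is isotropic and log-concave in dimension at least three.

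**Lemma 1.** *Let $u,w,a$ be unit vectors and $\mathcal E=\{h_u\ne h_w\}$. Then:*

*(i) $\mathbb E[(1+(a\cdot x)^2)\mathbf 1_{\mathcal E}]\le C|w-u|$.*

*(ii) $\mathbb E[|w\cdot x|\mathbf 1_{\mathcal E}]\ge c|w-u|^2$.*

*(iii) $cI\preceq J_u\preceq CI$, and $|\chi(w)-\chi(u)-J_u(w-u)|\le C|w-u|^2$. This remainder is zero for Gaussian $x$.*

**Proof:** Parts (i), (ii) and the bounds on $J_u$ follow by integrating (1) in dimensions two and three. For a Gaussian, $\chi(u)=u/\sqrt{2\pi}$ and $J_u=I/\sqrt{2\pi}$.

For the general remainder, we first compare parallel sections. Let $f(t,z)$ be an isotropic log-concave density on $\mathbb R\times\mathbb R^2$. We claim that
$$\int|z|^j\,|f(t,z)-f(0,z)|\,dz\le C|t|,\qquad j=1,4. \tag{4}$$
By (1), only small $|t|$ needs proof. Log-concavity and (1) give
$$f((1-\alpha)x+\alpha y)\ge(1-C\alpha)f(x)\quad\text{whenever } |y|\le c.$$
Take $\alpha=|t|/c$ and choose $y$ on the first axis. For all $t_1,t_2\in\{0,t\}$ we obtain
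$$f(t_2,z)\ge(1-C\alpha)\,f\big(t_1,z/(1-\alpha)\big).$$
Hence the integral of $|z|^j\min\{f(0,z),f(t,z)\}$ is at least $1-C\alpha$ times the same integral with the maximum. This proves (4).

We may assume that the angle between $u$ and $w$ is at most $\pi/4$. Then $w$ is a positive multiple of $u+\tau v$, where $v\perp u$ is a unit vector and $\tau\asymp|w-u|$. Also $w-u=\tau v+O(\tau^2)$.

On $\mathcal E$ we have $|u\cdot x|\le\tau|v\cdot x|$. So the component of the remainder along $u$ is $O(\tau^2)$.

For a unit vector $a\perp u$, project onto a three-dimensional space containing $u,v,a$, and put $t=u\cdot x$. Then
$$a\cdot(\chi(w)-\chi(u))=\int(a\cdot z)\int_{-\tau v\cdot z}^0f(t,z)\,dt\,dz .$$
Replacing $f(t,z)$ by $f(0,z)$ gives $\tau a^\top J_uv$. Since $\mathbf 1\{|t|\le\tau|z|\}\le\min\{1,\tau^3|z|^3/|t|^3\}$, (4) bounds the error of this replacement by
$$C\int|t|\min\{1,\tau^3/|t|^3\}\,dt\le C\tau^2.\qquad\square$$

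The next lemma says that the main part of the Perceptron's error is small in every fixed direction. Its proof uses the standard linearization of stochastic approximation [Polyak and Juditsky, 1992].

**Lemma 2.** *Let $w^*$ be a unit vector and $\beta\le2$. Suppose the labels, possibly random, satisfy $\mathbb E[(1+(a\cdot x)^2)\mathbf 1\{y\ne h_{w^*}(x)\}]\le\beta$ for all unit $a$. Then Algorithm 1 satisfies $\mathbb E|w_n-w^*|^2\le C(\beta+d/n)^2$. Moreover, $w_n-w^*=\xi+\rho$ with*
$$\mathbb E\,\xi\xi^\top\preceq\frac Cn\Big(\beta+\frac dn\Big)I,\qquad\mathbb E|\rho|\le C\Big(\beta+\frac{d^2}{n^2}\Big).$$

**Proof:** For a vector $w$, put $u=w/|w|$, $e=w-w^*$, $l=|w|-1$ and $\delta=|u-w^*|$. Then $|l|\le|e|\le|l|+\delta$ and $\delta\le2|e|$. Define
$$F(w)=\chi(u)-\chi(w^*)+\gamma(w-u).$$
Lemma 1(ii) and $l\ge-1$ give, for small $\gamma$,
$$e\cdot F(w)=\mathbb E\big[(|w\cdot x|+|w^*\cdot x|)\mathbf 1\{h_u\ne h_{w^*}\}\big]+\gamma l\Big(l+\frac{\delta^2}2\Big)\ge c_1|e|^2 .$$

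Let $Q=I-w^*w^{*\top}$. For all $w$ we have $u-w^*=Qe+O(|e|^2)$. Lemma 1(iii) therefore gives
$$|F(w)|\le C|e|,\qquad F(w)=Je+O(|e|^2),\qquad J=J_{w^*}Q+\gamma(I-Q).$$
The matrix $J$ is symmetric. After decreasing $c_1$, it satisfies $c_1I\preceq J\preceq CI$.

The recursion reads
$$e_{t+1}=e_t+\eta_t\big(-F(w_t)+\nu+\zeta_t\big).$$
Here $\nu=\mathbb E\,g(w^*;x,y)$ has norm at most $\beta$. By Lemma 1(i), the martingale difference $\zeta_t$ has conditional covariance at most $C(|e_t|+\beta)I$.

Put $m_t=\mathbb E|e_t|^2$. Expand the square, and use $\eta_t\le1/A$ and the AM–GM inequality. This gives
$$m_{t+1}\le(1-c_1\eta_t)m_t+C\eta_t(\beta^2+\eta_t^2d^2).$$
Let $T_t=t+A^2d$, and take $A$ large enough that $p=c_1A\ge3$. Then
$$\prod_{i=t}^{n-1}(1-c_1\eta_i)\le\Big(\frac{T_t}{T_n}\Big)^p,\qquad\sum_{t<n}\Big(\frac{T_{t+1}}{T_n}\Big)^pT_t^{-1-j}\le CT_n^{-j}\quad(j=0,1,2). \tag{5}$$
Hence $m_t\le C(\beta+d/T_t)^2$ for every $t$.

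The deterministic matrices $U_t=\prod_{i=t}^{n-1}(I-\eta_iJ)$ have norm at most $(T_t/T_n)^p$. Unrolling the linearized recursion gives $e_n=\xi+\rho$, where
$$\xi=\sum_{t<n}\eta_tU_{t+1}\zeta_t,\qquad\rho=U_0e_0+\sum_{t<n}\eta_tU_{t+1}\big(\nu+O(|e_t|^2)\big).$$
The summands of $\xi$ are uncorrelated, and $\mathbb E\,\zeta_t\zeta_t^\top\preceq C(\beta+d/T_t)I$. Both remaining bounds now follow from (5). $\square$

**Proof of Theorem 2(a):** Scale $w^*$ to unit length. The exponential tails in (1) allow $\beta\le C\lambda_1\log^2(e/\lambda_1)$. Lemma 2 gives
$$\mathbb E|w_n-w^*|_R\le C\sqrt{(\beta+d/n)\operatorname{tr}R/n}+C(\beta+d^2/n^2)\sqrt{r_1}.$$
Divide by $|w^*|_R\ge\sqrt{r_d}$. The first term becomes at most $C(\beta+d/n)\sqrt{\bar\kappa}$. Now apply (2) and the triangle inequality. $\square$

For Theorem 1, put $\Gamma=B^2M_S$, $\sigma^2=k/n^2$ and $L=M_S^{1/2}PM_S^{-1/2}$. In whitened coordinates the class is $\{w\neq0:|w|_{\Gamma^{-1}}\le|w|,\ |w|_R\ge s|w|\}$, and
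$$\Phi^2=\min_L\ \|R^{1/2}(I-L)\Gamma^{1/2}\|^2+\sigma^2\|R^{1/2}L\|_F^2. \tag{6}$$
With $\mu_{d+1}=0$, the definition of $k$ gives
$$B\sqrt{\mu_k}\ge k/n,\qquad B\sqrt{\mu_{k+1}}\le2k/n. \tag{7}$$

**Proof of Theorem 1(a):** Let $|w^*|=1$. By (7), $|(I-\Pi)w^*|\le2k/n$. So some unit vector in the range of $\Pi$ lies within $4k/n$ of $w^*$. By Lemma 1(i), Lemma 2 applies to that vector in dimension $k$, with $\beta\le Ck/n$. Thus $\mathbb E|u-w^*|^2\le Ck^2/n^2$.

Given $u$, the average $\bar g$ has mean $\chi(w^*)-\chi(u)$ and covariance at most $C|u-w^*|I/n$. Lemma 1(iii) then gives $\tilde w-w^*=\xi+\rho$, with
$$\mathbb E\,\xi\xi^\top\preceq C\sigma^2I,\qquad\mathbb E|\rho|\le Ck^2/n^2.$$
For a Gaussian source, $\rho=0$.

The output has whitened weight vector $L\tilde w$, where $L$ solves (6). Therefore
$$\mathbb E|L\tilde w-w^*|_R\le|(I-L)w^*|_R+(C\sigma+\mathbb E|\rho|)\|R^{1/2}L\|_F\le C\Big(1+\frac{\mathbb E|\rho|}\sigma\Big)\Phi .$$
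Since $\mathbb E|\rho|/\sigma\le Ck^{3/2}/n$ and $|w^*|_R\ge s$, the claim follows from (2). $\square$

### 2.5 Analysis of Arbitrary Learners

We must show that the labels leave uncertainty in every direction that the target may emphasize. Counting bits controls only an average over directions. The next lemma gives a matrix bound instead. It compares observing the sign of $t$ with a linear measurement of noise variance $t^2$.

The proof is a Bayesian Cramér–Rao argument [Gill and Levit, 1995] along a vector field that becomes tangent to all the observed hyperplanes. Its trace estimate is the one behind strong self-concordance of the logarithmic barrier [Laddha et al., 2020].

**Lemma 3.** *Let $w\sim\mathcal N(w_0,K)$. Fix $x_1,\dots,x_n$ such that $t_i=w\cdot x_i\ne0$ almost surely. Define $G_0=K$ and*
$$G_i=G_{i-1}-\frac{G_{i-1}x_ix_i^\top G_{i-1}}{t_i^2+x_i^\top G_{i-1}x_i}.$$
*Then $\mathbb E\operatorname{Cov}(w\mid\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_n)\succeq\frac14\mathbb E\,G_n$.*

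**Proof:** Write $w=w_0+K^{1/2}v$ with $v$ standard Gaussian. Put $b_i=K^{1/2}x_i$, and discard the indices with $b_i=0$. Let $Z$ have rows $b_i^\top/\sqrt{t_i^2+\delta^2}$, and let $H_\delta=I+Z^\top Z$. The Sherman–Morrison formula gives $G_n=K^{1/2}H_0^{-1}K^{1/2}$.

Fix $a\neq0$, and let $\psi$ be the conditional mean of $a\cdot v$ given the signs. It suffices to show that $\mathbb E(a\cdot v-\psi)^2\ge\frac14\mathbb E\,a^\top H_0^{-1}a$.

For $\delta>0$, the field $V(v)=H_\delta^{-1}a$ is smooth and bounded, with bounded derivatives. Put
$$q=a\cdot V=|V|^2+|ZV|^2\le|a|^2.$$
Differentiation gives $\nabla V=2H_\delta^{-1}Z^\top DZ$, where $D$ is diagonal with $D_{ii}=(ZV)_i\,t_i/\sqrt{t_i^2+\delta^2}$. The matrix $Y=ZH_\delta^{-1}Z^\top$ satisfies $0\preceq Y\preceq I$. Hence
$$\operatorname{tr}\big((\nabla V)^2\big)=4\operatorname{tr}(DYDY)\le4\|D\|_F^2\le4|ZV|^2 .$$
Let $S=v\cdot V-\operatorname{div}V$. Gaussian integration by parts gives
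$$\mathbb E[S\,(a\cdot v)]=\mathbb Eq,\qquad\mathbb ES^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big)\le4\,\mathbb Eq .$$

The function $\psi$ is constant on each of the finitely many cells cut out by the hyperplanes $t_i=0$. By the divergence theorem, $\mathbb E[S\psi]$ is a fixed linear combination of Gaussian fluxes of $V$ through their facets. On $t_i=0$ we have $|b_i\cdot V|\le\delta|ZV|\le\delta|a|$. So $\mathbb E[S\psi]\to0$ as $\delta\to0$.

Cauchy–Schwarz now gives
$$\mathbb Eq\le2(\mathbb Eq)^{1/2}\big(\mathbb E(a\cdot v-\psi)^2\big)^{1/2}+o(1).$$
Let $\delta\to0$ and use dominated convergence. $\square$

**Lemma 4.** *If $|w|\ge\frac12$, $G\succeq0$ and $\operatorname{tr}G\ge6\|G\|>0$, then*
$$\mathbb E\,\frac{xx^\top}{(w\cdot x)^2+x^\top Gx}\preceq\frac C{\sqrt{\operatorname{tr}G}}\,I .$$

**Proof:** Let $(\gamma_i,v_i)$ be the eigenpairs of $G$, and put $l^2=\operatorname{tr}G/6$. Every $\gamma_i$ is at most $l^2$. So the indices can be split greedily into three sets $I_j$, each with eigenvalue sum at least $l^2$.

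Put $p_j=\sum_{i\in I_j}\pm\sqrt{\gamma_i}\,v_i$, with independent uniform signs. The average of $\sum_j(p_j\cdot x)^2$ over the signs is $x^\top Gx$. By Jensen's inequality, it suffices to prove the bound with this sum in place of $x^\top Gx$, for fixed signs.

The $p_j$ are orthogonal and have length at least $l$. Their span contains a plane orthogonal to $w$. In suitable orthonormal coordinates, the denominator is therefore at least $x_1^2/4+l^2(x_2^2+x_3^2)$.

For a unit vector $a$, apply (1) to a four-dimensional space containing these three axes and $a$. Integrating over $x_1$ first bounds the quadratic form at $a$ by
$$C\int\frac{e^{-c|(x_2,x_3,x_4)|}}{l\sqrt{x_2^2+x_3^2}}\,dx_2\,dx_3\,dx_4\le\frac Cl.\qquad\square$$

**Lemma 5.** *There is a universal $c_0\in(0,1)$ with the following property. Let $|w_0|=1$ and $w\sim\mathcal N(w_0,K)$, where $\operatorname{tr}K\ge12\|K\|>0$. Suppose that each of*
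$$\frac{n\|K\|}{\sqrt{\operatorname{tr}K}},\qquad\operatorname{tr}K,\qquad\frac{\operatorname{tr}(RK)}{|w_0|_R^2},\qquad\Pr(w\notin W)$$
*is at most $c_0$. Then, with $N=R-Rw_0w_0^\top R/|w_0|_R^2$,*
$$\mathcal R_n(W)\ge c\sqrt{\operatorname{tr}(NK)}\,/\,|w_0|_R .$$

**Proof:** Form the matrices $G_i$ of Lemma 3 from the random source points. They satisfy $0\preceq G_i\preceq K$, so $G_i^2\preceq\|K\|K$.

Condition on a value of $w$ with $|w|\ge\frac12$. Let $\tau$ be the first $i$ with $\operatorname{tr}G_i<\frac12\operatorname{tr}K$. For $i<\tau$, Lemma 4 bounds the conditional mean of $G_i-G_{i+1}$ by $C\|K\|K/\sqrt{\operatorname{tr}K}$. Summing gives
$$\mathbb E[K-G_{n\wedge\tau}\mid w]\preceq Cc_0K .$$
Taking traces shows that $\Pr(\tau\le n\mid w)\le2Cc_0$. Thus $\mathbb E[G_n\mid w]\succeq(1-3Cc_0)K$. Since $\Pr(|w|<\frac12)\le4c_0$, we get $\mathbb EG_n\succeq K/2$ for small $c_0$.

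Let $w'$ be an independent draw from the posterior given the labeled sample, and put $T=\operatorname{tr}(NK)$. We may assume $T>0$. Lemma 3 gives $\mathbb E|w-w'|_N^2\ge T/4$. Both vectors have the prior law, so $\mathbb E|w-w'|_N^4\le48T^2$. By the Paley–Zygmund inequality, $|w-w'|_N^2\ge T/8$ with probability at least $p=1/3072$.

Write $R^{1/2}w/|w_0|_R=(\alpha,q)$, where $\alpha$ is the coordinate along $R^{1/2}w_0$. Define $(\alpha',q')$ likewise, and put $\theta^2=T/|w_0|_R^2\le c_0$. Then
$$\mathbb E|q|^2=\theta^2,\qquad\mathbb E(\alpha-1)^2\le c_0,\qquad|q-q'|=|w-w'|_N/|w_0|_R .$$
Let $C_1=\sqrt{8/p}$. For small $c_0$, Markov's inequality shows that the following hold together with probability at least $p/2$:
$$w,w'\in W,\quad|q-q'|\ge\frac\theta3,\quad|q|,|q'|\le C_1\theta\le\frac12,\quad|\alpha-1|,|\alpha'-1|\le\frac1{100C_1}.$$
On this event, $q/\alpha$ and $q'/\alpha'$ lie in the unit ball at distance at least $\theta/4$. Hence $\angle_T(w,w')\ge c\theta$. By (2), the target errors of any classifier against $h_w$ and $h_{w'}$ then sum to at least $c\theta$.

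For any learner, $(\hat h,w)$ and $(\hat h,w')$ have the same law. Its worst-case risk over $W$ is therefore at least $cp\theta/4$. $\square$

**Proof of Theorem 2(b):** Let $w_0$ be a unit eigenvector of $R$ for $r_d$. Take
$$K=\theta\frac d{n^2}I,\qquad\theta=c_0^2\min\Big\{1,\frac{n^2}{d^2\bar\kappa}\Big\}.$$
Then $n\|K\|/\sqrt{\operatorname{tr}K}=\sqrt\theta$ and $\operatorname{tr}K\le\operatorname{tr}(RK)/r_d=\theta d^2\bar\kappa/n^2\le c_0$. So Lemma 5 applies. The claim follows because $\operatorname{tr}N\ge\frac12\operatorname{tr}R$. $\square$

**Proof of Theorem 1(b):** We dualize (6), as in the regression case [Liu et al., 2025]. Its objective equals
$$\max_{K_0\succeq0,\ \operatorname{tr}(\Gamma^{-1}K_0)\le1}\ \operatorname{tr}\Big(R\big[(I-L)K_0(I-L)^\top+\sigma^2LL^\top\big]\Big).$$
The trace is convex in $L$ and affine in $K_0$, which ranges over a compact convex set. So the minimum and maximum may be exchanged. For fixed $K_0$ the minimizer is $L=K_0(K_0+\sigma^2I)^{-1}$. At a maximizing $K_0$ this gives
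$$\Phi^2=\operatorname{tr}(RK_1),\qquad K_1=\sigma^2K_0(K_0+\sigma^2I)^{-1}.$$

Put $K'=K_1+\sigma^2\Pi$. The added uncertainty in $k$ directions will act as label noise. Since $K_1\preceq K_0$ and $K_1\preceq\sigma^2I$, (7) gives
$$\|K'\|\le2\sigma^2,\qquad k\sigma^2\le\operatorname{tr}K'\le2k\sigma^2+B^2\mu_{k+1}\le6,\qquad\operatorname{tr}(\Gamma^{-1}K')\le2 .$$
Let $\Psi^2=\operatorname{tr}(RK')\ge\Phi^2$. Set $K=\theta K'$, where $\theta=c_2\min\{1,s^2/\Psi^2\}$ and $c_2$ is a small constant.

The two vectors in the nondegeneracy condition are $R$-orthogonal. So their matrices $N_1,N_2$ from Lemma 5 satisfy $N_1+N_2\succeq R$. Take as $w_0$ one of the two for which $\operatorname{tr}(NK)\ge\theta\Psi^2/2$.

We check the hypotheses of Lemma 5. We have $\operatorname{tr}K\ge\frac k2\|K\|\ge12\|K\|$. The first three quantities in the lemma are at most $2\sqrt{c_2}$, $6c_2$ and $c_2$. With probability at least $1-Cc_2$, the vector $v=w-w_0$ satisfies
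$$|v|\le\tfrac14,\qquad|v|_{\Gamma^{-1}}\le\tfrac14,\qquad|v|_R\le\tfrac s2 .$$
In that case $|w|_{\Gamma^{-1}}\le\frac34\le|w|$ and $|w|_R\ge\frac32s\ge s|w|$, so $w\in W_{B,s}$.

Lemma 5 and $|w_0|_R\le4s$ now give the lower bound $c\min\{1,\Psi/s\}$. $\square$

### 2.6 Analysis of Learners with an Unknown Source

**Proof of Theorem 3:** Theorem 2(b), applied to a Gaussian source, already gives the claim if $n>d^{3/2}$ or $\frac dn\sqrt{\bar\kappa}>1$. We assume neither holds, so $d\le n\le d^{3/2}$.

We will tilt the decision boundary and compensate with a small change of the source density. A sharp concave bend in the density leaves room for this change. Matching moments along a hidden direction is a device of Diakonikolas et al. [2017]. Second-order barriers of a similar form occur in functional estimation [Koltchinskii and Zhilova, 2021].

Set
$$m=\lceil8/\eta\rceil,\qquad\ell=c_3d/n,\qquad b=\ell\,d^{-\eta/2},\qquad\delta=c_4b^2 .$$
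Here $c_3$ is a small universal constant, and $c_4$ is small depending on $m$.

Let $a,w_0$ be orthonormal eigenvectors of $R$ for $r_1,r_d$. Write $x=z+va$ with $z\perp a$. For $\theta$ uniform on the unit sphere of $\{a,w_0\}^\perp$, put
$$w_\theta=\sqrt{1-\ell^2}\,w_0+\ell\theta,\qquad t=w_\theta\cdot z .$$

*Step 1: two types of source.* Let $\phi$ be the standard normal density. Let $\pi$ be the normal density truncated to $[-1,1]$ and rescaled to variance one. It is supported in $[-2,2]$, and $(-\log\pi)''\ge\frac14$ on its support.

There is a smooth even function $\omega_0$ with $\int\phi\omega_0=\int t^2\phi\omega_0=1$ and
$$\tfrac34\le\omega_0\le\tfrac54,\qquad|\omega_0'|\le1,\qquad\omega_0''\le\tfrac14,\qquad\omega_0''\le-c/b\ \text{ on }[-2b,2b].$$
To construct it, multiply $\sqrt{t^2+b^2}$ by a fixed even cutoff that equals one on $[-1,1]$. Add bounded multiples of two fixed even bumps outside $[-1,1]$, so that the result is orthogonal to $1$ and $t^2$ in $L^2(\phi)$. Then subtract a small constant multiple of the result from $1$.

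In **type 0**, the pair $(t,v)$ has density $\phi(t)\omega_0(t)\pi(v)$, and the other coordinates are independent standard normals. The true weight vector is $w_\theta$.

Fix smooth functions $\psi_j^\pm$, for $0\le j<m$, compactly supported in $\pm(1,2)$. Choose them so that $\int t^i\psi_j^\pm=\mathbf 1\{i=j\}$ for $0\le i<m$. Define
$$a_j(v)=\int_{-\delta v}^0(t/b)^j\phi(t)\omega_0(t)\,dt,$$
$$\omega_1(t,v)=\omega_0(t)+\frac1{b\,\phi(t)}\sum_ja_j(v)\big[\psi_j^-(t/b)-\psi_j^+(t/b)\big].$$
In **type 1**, $\omega_1$ replaces $\omega_0$, and the true weight vector is $w_\theta+\delta a$.

Since $2\delta<b$, the joint densities of $(t,y=\pm1)$ given $v$ differ between the two types by
$$\Delta_\pm(t,v)=\pm\Big[\phi\omega_0\big(\mathbf 1\{t>-\delta v\}-\mathbf 1\{t>0\}\big)-\frac1b\sum_ja_j(v)\psi_j^\pm(t/b)\Big].$$
These functions are supported in $|t|\le2b$ and satisfy
$$|\Delta_\pm|\le C,\qquad\int|\Delta_\pm|\,dt\le C_m\delta,\qquad\int t^i\Delta_\pm\,dt=0\quad(0\le i<m). \tag{8}$$
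In particular, both types have total mass one, mean zero and second moment $I$.

It remains to check positivity and log-concavity. For $i+j\le2$ we have
$$|\partial_t^i\partial_v^j(\omega_1-\omega_0)|\le C_mc_4b^{1-i}.$$
So $|\omega_1-\omega_0|\le b\le\frac14$ for small $c_4$. For either type, the negative Hessian of the log-density of $(t,v)$ is at least
$$\operatorname{diag}(1,\tfrac14)-\nabla^2\omega/\omega.$$
For $|t|>2b$ this is positive definite, because $\omega=\omega_0$ there. For $|t|\le2b$, its diagonal entries are at least $c/b$ and $\frac18$, and its off-diagonal entries are at most $C_mc_4$ in absolute value. Hence both types are log-concave.

*Step 2: the direction $\theta$ stays hidden.* Consider at most $n$ labeled points of prescribed types, independent given $\theta$. We claim that every unit vector $\theta'$ computed from them, possibly at random, satisfies
$$\Pr(\theta\cdot\theta'>\tfrac12)\le e^{-d/20}. \tag{9}$$

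Put $t_0=w_0\cdot z$. Let the reference law $\nu$ be type 0 with $w_0$ in place of $w_\theta$, and with each label flipped with probability $q=\ell^2/(2\ell^2+2t_0^2)$.

For either type, the ratio of the marginal densities is $X=\omega(t,v)/\omega_0(t_0)\le2$. It has mean one under $\nu$, and $|X-1|\le C(|t-t_0|+b)$. Thus $\mathbb E_\nu X^2\le1+C\ell^2$.

Let $y(x)$ be the true label. The second moment of the full likelihood ratio is $\mathbb E_\nu[X^2/\nu(y(x)\mid x)]$. There are two cases.

- If $y(x)=\operatorname{sgn}t_0$, then $1/\nu(y(x)\mid x)-1\le2q$, and $\mathbb E_\nu q\le C\ell$.
- Otherwise $|t_0|\le2\ell(|\theta\cdot z|+1)$ and $1/\nu(y(x)\mid x)=2+2t_0^2/\ell^2$. Under $\nu$, the density of $(t_0,\theta\cdot z)$ is at most $\frac54$ times the standard normal density. So this case also contributes at most $C\ell$.

The second moment is therefore at most $e^{C\ell}$ per point. Under the reference law, $\theta'$ is independent of $\theta$, and the cap $\{\theta\cdot\theta'>\frac12\}$ has measure at most $e^{-(d-2)/8}$. Cauchy–Schwarz bounds the probability in (9) by $(e^{Cn\ell}e^{-(d-2)/8})^{1/2}$. Since $n\ell=c_3d$, (9) follows for small $c_3$ and large $d$.

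*Step 3: the types are indistinguishable.* Average over $\theta$, and change the types of the $n$ points one at a time. At each change, let $\theta'$ be an independent posterior draw given the other $n-1$ points. By Cauchy–Schwarz, the total variation cost of the change is at most $\frac12\sum_\pm(\mathbb E\,I_\pm)^{1/2}$, where
$$I_\pm=\mathbb E_z\Big[\frac{\Delta_\pm}\phi(w_\theta\cdot z,v)\ \frac{\Delta_\pm}\phi(w_{\theta'}\cdot z,v)\Big].$$
Here $z$ is standard Gaussian and $v\sim\pi$, independently of each other and of $(\theta,\theta')$.

We always have $|I_\pm|\le C$. If $\theta\cdot\theta'\le\frac12$, then $\rho=w_\theta\cdot w_{\theta'}$ satisfies $1-\rho^2\ge\ell^2/2$, and
$$I_\pm=\iint\Delta_\pm(t,v)\Delta_\pm(t',v)\,\frac{\phi\big((t'-\rho t)/\sqrt{1-\rho^2}\big)}{\sqrt{1-\rho^2}\,\phi(t')}\,dt\,dt' .$$
On the support, the $m$-th derivative of this kernel in $t$ is at most $C_m\ell^{-m-1}$ in absolute value. Taylor's theorem and (8) give
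$$|I_\pm|\le C_m\delta^2b^m\ell^{-m-1}\le C_md^{-4}.$$
Together with (9), this bounds the total variation between the two sample laws by $C_mnd^{-2}\le C_md^{-1/2}$. For large $d$ this is at most $0.1$.

*Step 4: the types differ on the target.* Since $\ell^2\bar\kappa\le1$, we have $\mathbb E|w_\theta|_R^2\le3r_d$. Call $\theta$ good if $|w_\theta|_R^2\le30r_d$. This has probability at least $0.9$.

Every vector $R^{1/2}w_\theta$ lies in $a^\perp$. For good $\theta$, the vector $R^{1/2}(w_\theta+\delta a)$ makes an angle of at least $\arctan(\delta\sqrt{\kappa/30})$ with $a^\perp$. By (2), every good type 1 classifier disagrees with every type 0 classifier on target mass at least $D=c\min\{1,\delta\sqrt\kappa\}$.

Consider the test that declares type 0 when $\hat h$ has target disagreement less than $D/2$ with some type 0 classifier. By Step 3, its two error probabilities sum to at least $0.9$. So under one of the types, $\epsilon_T(\hat h)\ge D/2$ with probability at least $0.4$. The same then holds for some fixed $\theta$. Since $\delta=c_4c_3^2\,d^{-\eta}d^2/n^2$, the theorem follows. $\square$

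## 3 Comparison and Analysis

**Worst-case transfer bounds.** A source error $\varepsilon$ can produce a target error of order $\min\{1,\varepsilon\sqrt\kappa\}$. To see this, tilt the bottom eigenvector of $R$ toward the top one. A modulus of transfer therefore gives $\frac dn\sqrt\kappa$, whereas Theorem 2 gives $\frac dn\sqrt{\bar\kappa}$ for $n\ge d^{3/2}$.

For example, let $R=\operatorname{diag}(d,1,\dots,1)$, so that $\kappa=d$ and $\bar\kappa<2$, and let the labels be noiseless.

- The modulus bound is small only for $n\gg d^{3/2}$.
- For a Gaussian source, $n\gg d$ suffices. This is Theorem 1(a) with $B=\mu_d^{-1/2}$ and $s=\sqrt{r_d}$, bounding $\Phi$ by its value at $P=I$.
- For an unknown log-concave source, $n\gg d^{5/4}$ suffices by Theorem 2. By Theorem 3, $n\le d^{5/4-\eta}$ leaves a worst-case error bounded away from zero.

In this example, take $n=d^\alpha$ with $1<\alpha<3/2$. The lower bound of Theorem 3 then exceeds the Gaussian rate $d/n$ by a power of $d$. Hence the exponent $3/2$ is sharp.

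**Moment matching.** Let $d\ge n$ and $M_S=\operatorname{diag}(i^{-2})_{i\le d}$. Let $M_T$ agree with $M_S$, except that feature $j=\lceil n^{2/3}\rceil$ has target variance one. This feature is weak in the source and strong in the target.

Take $B=4$ and $s=\frac12$. The vectors $e_1$ and $2e_2$ show that the class is nondegenerate, and $k\asymp\sqrt n$. Keeping the first $k$ features and feature $j$ gives $\Phi^2\lesssim n^{-1/6}$. For any $P$, the objective in (3) is at least
$$B^2(1-P_{jj})^2+kj^2P_{jj}^2/n^2\gtrsim n^{-1/6}.$$
For large $n$, the minimax risk is therefore of order $n^{-1/12}$ for every log-concave pair with these moments.

Deleting feature $j$ matches the second moments exactly. However, every linear classifier on the remaining features has constant target error against $h_{e_1+e_j}$, by (2). So reducing the Frobenius distance between the moments can remove a feature that adaptation requires.

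**The distributional assumption.** Some assumption on the domains is necessary. Let the source be uniform on $\{\pm\sqrt d\,e_i\}$ and the target standard Gaussian. Their second moments agree. All vectors in the open positive orthant give the same source labels, so the minimax risk stays constant for every $n$.

## 4 Conclusions

For centered log-concave domains with a shared linear labeling rule, second moments determine the minimax target error up to constants. We proved this for nondegenerate bounded-norm classes when $n\ge k^{3/2}$ and $k\ge24$, and for unconstrained classifiers when $n\ge d^{3/2}$ and $d\ge12$. In the first case, program (3) gives an optimal feature map. In the second, whitening the source is enough, and the exponent $3/2$ is sharp for learners without further knowledge of the source.

Theorem 3 does not apply when the whole source distribution is known. Whether the term $k^{3/2}/n$ in Theorem 1 can then be removed for every log-concave source remains open. We have also not treated intercepts, or the estimation of $M_S$, $M_T$ and $J_u$ from finite unlabeled samples.
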